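# Superquadratic Time Lower Bounds for Randomized Convex Programming with Fixed Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove unconditional lower bounds on the time a randomized algorithm needs to solve an $n$-dimensional convex program to $L$ bits of accuracy, when the oracle is fixed in advance. The bounds below omit powers of $\log(nL)$. Suppose that $n^2\le L\le 2^{cn}$ for a small constant $c$, that arithmetic on reals has unit cost, and that an oracle call costs $n$. Then finding a point of a convex set with a separation oracle takes time $n^{5/2}L$, and minimizing a Lipschitz convex function with an exact first-order oracle takes time $n^{9/4}L$. On a multitape Turing machine, with a call costing $nL$, the first problem takes time $n^{5/2}L^2$, and here $L$ may be as small as a constant multiple of $\log n$.

## 1 Introduction

A convex program given by an oracle has two costs: the calls to the oracle and the computation between them. The first is well understood. For $L\ge\log n$ bits of accuracy in $\mathbb R^n$, $\Theta(nL)$ calls are necessary and sufficient [Nemirovski and Yudin 1983]. The random walk algorithm of Bertsimas and Vempala [2004] attains this count with $O(n^7L)$ further operations, and the algorithm of Vaidya [1996] with $O(n^{3.38}L)$. Jiang et al. [2020] reached $O(n^3L)$ and conjectured that this is optimal for the feasibility problem.

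Writing down the queries takes $n^2L$ operations, and lower bounds beyond this are scarce. Marsden et al. [2022] remarked on the difficulty of such bounds and proved a tradeoff between calls and memory instead; see also [Blanchard 2024]. The closest work to ours is by Obozov and Gasnikov [2026], who charge $n$ per call and propose the following bounds for feasibility with a fixed separation oracle. Deterministic algorithms need time $n^3L$ when $L\ge n$. Randomized algorithms need time $n^{7/3}L/\log^{4/3}n$, or $n^{5/2}L/\log n$ if they make only $O(nL)$ calls. The two randomized bounds require $L$ to exceed an unquantified function of $n$.

In this paper we raise the exponent for randomized algorithms from $7/3$ to $5/2$, with no restriction on the number of calls, in the explicit range $n^2\le L\le 2^{cn}$. This exceeds the exponent of matrix multiplication. For Turing machines we obtain the same exponent already at inverse polynomial accuracy. We do not settle the cubic conjecture.

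We then turn to minimizing a convex function. A lower bound is harder to obtain here, because the oracle has almost no freedom. It must report the exact value, and at almost every point there is only one subgradient. We show that the cost per bit is nevertheless at least $n^{9/4}$, up to logarithms, in the same range of $L$. We know of no earlier superquadratic bound for randomized algorithms for this problem.

The proofs combine three ingredients.

1. The solution lies on the graph of a random matrix $A$, and an informative vector $g$ is reported as $(g+A^Tw,\,w)$ with $w$ huge. We show that recovering $g$, even to constant relative error, takes $\Omega(n^2)$ operations after arbitrary preprocessing of $A$ (Section 4).
2. The separation oracle leads the algorithm along a random walk. It infers from the query alone how much of the walk the algorithm has seen (Section 5).
3. A Poisson process of affine pieces produces a convex function whose exact gradients are masked in the same way (Section 6).

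Several ideas come from earlier work. Masking a normal by a normal of the graph, and counting dimensions through critical points, both appear in [Obozov and Gasnikov 2026]. Algebraic lower bounds for exact matrix-vector products with preprocessing are classical; see [Frandsen et al. 2001]. The partition in Lemma 7 is modeled on that of Göös et al. [2017]. Revealing random vectors one at a time is due to Nemirovski [1994], and a norm-like "wall" with openings along those vectors to Bubeck et al. [2019]. The Poisson construction is a form of the Gumbel-max trick [Maddison et al. 2014].

## 2 The results

In the *feasibility* problem, a convex set $K\subseteq[-1,1]^n$ contains a cube of width $2^{-L}$, and we must find a point of $K$. Given $z$, the oracle either confirms that $z\in K$ or returns a halfspace containing $K$ but not $z$.

In the *minimization* problem, $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. We must find a point of $[-1,1]^n$ whose value is within $2^{-L}$ of the minimum over that cube. The oracle returns $f(z)$ and a subgradient at $z$.

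In both problems the oracle is *fixed*: its answer is a function of the query alone. An algorithm *solves* a problem if it succeeds with probability at least $2/3$ for every instance and every such oracle.

**Definition 1** *A* computation tree *has nodes that introduce an arbitrary real constant, apply one of $+,-,\times,\div,\sqrt{\ }$ to earlier values, branch on whether an earlier value is nonnegative, or call the oracle on $n$ earlier values. Undefined operations return $0$. A* real algorithm *is a probability distribution on such trees.*

This model includes the unit-cost real RAM without rounding instructions. Discrete computation and preprocessing are free. We write $Q$ for the worst-case number of calls, $T$ for the worst-case number of other steps, and $\ell=\log(nL)$. The letters $c$ and $C$ denote positive absolute constants, and $n$ is sufficiently large.

**Theorem 1** *Let $n^2\le L\le 2^{cn}$. Every real algorithm that solves the feasibility problem has*
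$$T\ge c\,n^{5/2}L/\ell^{1/2}\qquad\text{or}\qquad Q\ge c\,n^{3/2}L/\ell^{3/2}.$$

**Theorem 2** *Let $n^2\le L\le 2^{cn}$. Every real algorithm that solves the minimization problem has*
$$T\ge c\,n^{9/4}L/\ell^{5/4}\qquad\text{or}\qquad Q\ge c\,n^{5/4}L/\ell^{9/4}.$$

The third result concerns oracle Turing machines, as in [Grötschel et al. 1988]. The machine has finitely many work tapes, which may initially hold advice and random bits. It also has a write-only query tape, erased by each call, and a read-only answer tape, whose head is reset by each call.

**Theorem 3** *Let $C\log n\le L\le 2^{cn}$. Every such machine that solves the feasibility problem has*
$$T\ge c'n^{5/2}L^2/\ell^{1/2}\qquad\text{or}\qquad Q\ge c\,n^{3/2}L/\ell^{3/2},$$
*where $c'>0$ depends on the machine. This holds even for oracles whose answers have $O(L)$ bits per coordinate.*

| Problem | Upper bound | Earlier lower bound | This paper |
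|---|---|---|---|
| Feasibility | $n^3L$ | $n^{7/3}L$ (unquantified $L$) | $n^{5/2}L$ |
| Minimization | $n^3L$ | $n^2L$ | $n^{9/4}L$ |

Table 1: Bounds on $T+nQ$ for randomized real algorithms, up to logarithms. The last column assumes $n^2\le L\le2^{cn}$.

## 3 Preliminaries

Logarithms are to base 2 unless written $\ln$. Put
$$P=nL,\quad k=\lfloor n/65\rfloor,\quad d=n-k\ge64k,\quad N=dk,\quad W=2^{\lfloor L/20\rfloor},\quad \lambda=\sqrt{20\ell}.$$
We always assume $C\log n\le L\le2^{cn}$. Thus $W$ exceeds any fixed power of $P$ that we need, and $\ell$ is a small fraction of $k$. A standard Gaussian exceeds $\lambda$ in absolute value with probability at most $P^{-10}$. Points of $\mathbb R^n$ are written $z=(x,y)\in\mathbb R^k\times\mathbb R^d$. We identify $d\times k$ matrices with points of $\mathbb R^N$.

We use two facts about polynomials.

**Theorem 4** [Basu et al. 2005] *Let $Z\subseteq\mathbb R^a$ be a real variety of dimension $s$, defined by polynomials of degree at most $D$. Then any $H$ polynomials of degree at most $D$ realize at most $(5H)^s(2D)^a$ sign vectors on $Z$.*

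**Theorem 5** [Goldberg and Jerrum 1995, Vapnik and Chervonenkis 1971] *Consider a family of sets indexed by $\mathbb R^a$, in which membership is a fixed Boolean function of the signs of $D$ polynomials, of degree at most $D$, in the point and the index. For every distribution and every $\delta>0$, there is a sample of size $\mathrm{poly}(a,\log D,1/\delta)$ on which the frequency of every set is within $\delta$ of its probability.*

We also use the fact that marginals of logconcave functions are logconcave [Prékopa 1973], and Mecke's formula [Last and Penrose 2017]. The latter says that for a Poisson process with intensity $\mathcal M$, the expected number of ordered $j$-tuples of distinct points in a set $S$ is $\mathcal M^{j}(S)$.

All three theorems follow one outline. We draw an instance from a distribution under which it is legal with probability at least $0.99$. We fix the coins of the algorithm so that, with probability at least $0.66$, the instance is legal and the algorithm succeeds. We may assume that the algorithm queries its output and that $Q\le P^2$. Our instances are described in rescaled coordinates. Rescaling takes $O(n)$ operations per call, which the simulations below absorb.

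We then define *good* runs, divide a run into $M$ *phases*, and show that with probability at least $1/2$ the run is good and completes every phase. Call a phase *cheap* if it is completed with at most $4T/M$ steps and at most $q=4Q/M$ oracle answers. At least half the phases of a complete run are cheap. Hence some fixed phase satisfies
$$\Pr[\text{the run is good and this phase is cheap}]\ge1/4.\tag{1}$$
Finally, we show that (1) contradicts the theorem of the next section unless $T/M$ or $q$ is large.

## 4 Analysis of the mask

**Definition 2** *A* masked sample *for $A\in\mathbb R^{d\times k}$ is a pair $(u,w)$, where $g\sim\mathcal N(0,I_k)$ and $w\sim\mathcal N(0,W^2I_d)$ are independent and $u=g+A^Tw$. A vector $\hat g$* decodes *the sample if $\|g\|\le2\sqrt k$ and $\|\hat g-g\|\le\rho\sqrt k/2$.*

Here $\rho<1/2$ is a small absolute constant, chosen in Lemma 7.

**Theorem 6**

*(a) Let $L\ge n^2$. For all $A\in[0,1]^N$ outside a set of volume $4^{-k}$, every computation tree of depth at most $cn^2$ with input $(u,w)$ decodes with probability at most $6\cdot4^{-k}$. The tree may depend on $A$.*

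*(b) Let $A$ be uniform in $[0,1]^N$, and let a message of at most $(N\log W)/20$ bits be a Borel function of $A$. Every Borel function of the message and $(u,w)$ decodes with probability at most $2\cdot4^{-k}$.*

If $\hat g$ decodes, then rounding its coordinates to multiples of $\rho$ gives a vector $g_0$ with $\|g_0\|\le3\sqrt k$ and $\|g-g_0\|\le\rho\sqrt k$. There are at most $W^{k/2}$ such grid vectors. A tree can find $g_0$ by binary search, with $O(k\log k)$ more nodes. So we may assume that the output is such a $g_0$ and is constant on each leaf.

For a Borel set $\Omega\subseteq\mathbb R^k\times\mathbb R^d$ and $\|g_0\|\le 3\sqrt k$, define the *bias*
$$B(A)=\Pr\big[(u,w)\in\Omega,\ \|g-g_0\|\le\rho\sqrt k\big]-4^{-k}\Pr[(u,w)\in\Omega].$$

### 4.1 Few matrices have a large bias

**Lemma 7** *For every $\Omega$, every $g_0$ and every Borel set $\mathcal A\subseteq[-2,2]^N$,*
$$\int_{\mathcal A}B(A)\,dA\le W^{-k}\,\mathrm{vol}(\mathcal A)+W^{-N/10}.$$

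**Proof**
We first partition $\mathcal A$. Let $\eta=W^{-1/2}$ and $\alpha=W^{-d/4}$. A *cell of rank $j$* is a set $\{A:\|Av_i-y_i\|\le\eta,\ i\le j\}$ with $v_1,\dots,v_j$ orthonormal. Its volume inside $[-2,2]^N$ is at most $\eta^{dj}(4\sqrt k)^N$.

While the remaining part $\mathcal A'$ of $\mathcal A$ has volume above $W^{-N/10}$, take the largest $j\geq 0$ such that some cell of rank $j$ holds at least an $\alpha^j$ fraction of $\mathcal A'$. Remove this fraction as a *piece*. Since $\mathrm{vol}(\mathcal A')\le W^{-dj/4}(4\sqrt k)^N$, we have $j<k/2$. The process ends after finitely many steps, and $B\le1$ on what is left. It therefore suffices to show that $B$ has average at most $W^{-k}$ on each piece.

Let $A,A'$ be independent and uniform on a piece. Let $V$ be the span of its vectors $v_i$, and let $\Pi$ be the projection onto $V^\perp$. By the maximality of $j$,
$$\Pr[\|Av-y\|\le\eta]\le\alpha\qquad\text{for every unit }v\perp V\text{ and every }y.\tag{2}$$

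Next we bound Fourier coefficients. Suppose that $\|\zeta\|\le W^{1/32}$ and $\|\Pi\zeta\|\ge W^{-1/32}$, and put $v=\Pi\zeta/\|\Pi\zeta\|$. On $V$, the matrix $A-A'$ has norm at most $2\eta\sqrt k$. So $\|(A-A')\zeta\|\le\eta$ implies $\|(A-A')v\|\le3\sqrt k\,W^{1/16}\eta$. A ball of this radius is covered by $W^{d/8}$ balls of radius $\eta$, so by (2) the event has probability at most $W^{-d/8}$. Therefore
$$\mathsf E_w\big|\mathsf E_Ae^{i\zeta\cdot A^Tw}\big|^2=\mathsf E\,e^{-W^2\|(A-A')\zeta\|^2/2}\le W^{-d/8}+e^{-W/2}\le2W^{-8k}.\tag{3}$$

To handle the frequencies near $V$, let $J=64k$ and
$$S(t)=\sum_{i<J}\binom{2J}{i}t^i(1-t)^{2J-i}.$$
On $[0,1]$ we have $0\le S(t)\le\min\{1,4^J(1-t)^J\}$. Moreover $1-S(t)=\sum_{i=J}^{2J}a_it^i$ with $\sum|a_i|\le9^J$. Let $\varphi_i$ be the density of $\mathcal N(g_0,\rho^2I+\frac i{8J}\Pi)$, and put $\psi=\varphi_0-\sum_{i=J}^{2J}a_i\varphi_i$. Then
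$$|\hat\psi(\zeta)|=e^{-\rho^2\|\zeta\|^2/2}\,S\big(e^{-\|\Pi\zeta\|^2/(16J)}\big).$$
The second factor is at most $W^{-4k}$ when $\|\Pi\zeta\|\le W^{-1/32}$.

Let $F_w$ be the convolution of $\psi$ with the law of $A^Tw$ given $w$. Apply Plancherel's identity, using the last bound near $V$, the Gaussian factor for $\|\zeta\|>W^{1/32}$, and (3) elsewhere. This gives $\mathsf E_w\|F_w\|_2^2\le3\rho^{-k}W^{-8k}$. By Cauchy–Schwarz, the expected integral of $|F_w|$ over $[-W^2,W^2]^k$ is at most $W^{-2k}/2$. The expected integral outside this cube is at most $(1+9^J)\,2k\,e^{-cW^2/d}$, which is smaller still. Hence the positive linear functional
$$G(\chi)=\int\chi(g)\Pr_{A,w}\big[(g+A^Tw,\,w)\in\Omega\big]\,dg$$
satisfies $|G(\psi)|\le W^{-2k}$.

Let $\varphi$ be the standard Gaussian density, and let $\mathcal B$ be the ball of radius $\rho\sqrt k$ about $g_0$. Then $\varphi1_{\mathcal B}\le\rho^ke^{k/2}\varphi_0$. For $J\le i\le2J$, the covariance of $\varphi_i$ is at most $I/2$ and has determinant at least $\rho^k8^{-k}$. So $\varphi_i\le\rho^{-k/2}8^{k/2}e^{9k}\varphi$. Together,
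$$G(\varphi1_{\mathcal B})\le\rho^ke^{k/2}\Big(9^J\rho^{-k/2}8^{k/2}e^{9k}\,G(\varphi)+W^{-2k}\Big)\le4^{-k}G(\varphi)+W^{-k},$$
provided $\rho$ is a small enough constant. The average bias on the piece is $G(\varphi1_{\mathcal B})-4^{-k}G(\varphi)$. ∎

**Proof** (of Theorem 6(b))
Each message determines a set $\mathcal A$. Each message and output $g_0$ determine a set $\Omega$. Summing Lemma 7 over messages and outputs bounds the success probability by $4^{-k}+W^{-k/2}+2W^{k/2-N/20}$. ∎

### 4.2 Real constants

One real constant can encode all of $A$, so part (a) needs a further argument. Let $\tau=\lfloor c_1n^2\rfloor$, where $c_1$ is a small constant, and put $\delta=2^{-\tau}4^{-k}$. Since $L\ge n^2$, we can make $2^{\tau}$ as small a power of $W$ as we wish. In particular $\delta\ge1/W$.

The *shape* of a path of length at most $\tau$ lists its operations, operands and branch outcomes. There are at most $N^{CN}$ shapes. The constants on the path and its output $g_0$ form a vector $\theta\in\mathbb R^s$, with $s=\tau+k$. For a fixed shape, let $\Omega_\theta$ be the set of inputs that follow the path, and let $B_\theta$ be the corresponding bias.

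**Lemma 8** *For each shape, the set of $A\in[0,1]^N$ such that $B_\theta(A)>5\delta$ for some $\theta$ has volume at most $W^{-cN}$.*

**Proof**
Call such matrices *bad*. We need three properties of $B_\theta$.

First, by Lemma 7, the set $\{A\in[-2,2]^N:B_\theta(A)\ge\delta\}$ has volume at most $W^{-N/11}$.

Second, $B_\theta$ is $2W$-Lipschitz in the Frobenius norm. Indeed, $B_\theta(A)=\mathsf E_w\int1_{\Omega_\theta}(u,w)\,\chi(u-A^Tw)\,du$ with $\chi=\varphi\cdot(1_{\mathcal B}-4^{-k})$. Both $\varphi$ and $\varphi1_{\mathcal B}$ are unimodal on lines, so translating $\chi$ by $v$ changes it by at most $2\|v\|$ in $L^1$.

Third, $B_\theta(A)$ is everywhere within $\delta$ of a function $\hat B_\theta(A)$ determined by the signs of $2^{O(\tau)}$ polynomials of degree $2^{O(\tau)}$ in $(A,\theta)$. To see this, treat the computed values as variables and eliminate them from last to first. Sums and products are substituted, and denominators are cleared by even powers. The sign of $p_0+p_1\sqrt v$ is determined by the signs of $p_0$, $p_1$ and $p_0^2-p_1^2v$. An undefined operation is detected by one more sign. Each elimination multiplies the number of polynomials and their degrees by at most a constant. Thus the two events in the definition of $B_\theta(A)$ have descriptions of size $2^{O(\tau)}$ in $(g,w,A,\theta)$. By Theorem 5, we can replace their probabilities by frequencies on one sample of size $2^{O(\tau)}$.

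We now pass to a random slice. Let $h=\lfloor N/100\rfloor$, so that $s\le h/2$, and let $\eta=W^{-1/25}$. For an $N\times h$ matrix $\Gamma$, call $A\in[0,1]^N$ *isolated* if some $\theta$ satisfies
$$B_\theta(A)>5\delta\qquad\text{and}\qquad B_\theta(A+\Gamma t)<2\delta\ \text{ whenever }\|t\|=\eta.$$
Fix a bad $A$ and its $\theta$, and let $\Gamma$ have independent standard Gaussian entries. The sphere $\|t\|=\eta$ has a $W^{-3}$-net of size at most $W^{4h}$. For each net point, $A+\Gamma t$ has density at most $W^{N/25}$, so it lies in the set of the first property with probability at most $W^{-N/20}$. Also $\|\Gamma\|_F\le N$ with probability at least $0.99$, and then every $A+\Gamma t$ lies in $[-2,2]^N$. By the second property, with probability at least $1/2$ we have $\|\Gamma\|_F\le N$ and $A$ is isolated. So we can fix $\Gamma$, with $\|\Gamma\|_F\le N$, for which at least half of the bad volume is isolated.

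Fix $A_0\in\mathbb R^N$, and let $Y$ be the set of $t\in[0,1]^h$ such that $A_0+\Gamma t$ is isolated. Take a maximal family of points $t_1,\dots,t_I$ of $Y$ at pairwise $\ell_\infty$ distance above $4\eta$, with witnesses $\theta_1,\dots,\theta_I$. Regard the polynomials $p$ that determine $\hat B$ as polynomials in $(t,\theta)$.

Choose $t_i'$ so close to $t_i$ that the bias is still above $5\delta$, and such that each $p(\cdot,\theta_i)$ is either identically zero or nonzero at $t_i'$. Let $\epsilon>0$ be smaller than the absolute values of all these nonzero numbers, and put
$$\Phi=\prod_p(p^2-\epsilon^2).$$
Let $U_i$ be the component of $\{t:\Phi(t,\theta_i)\ne0\}$ that contains $t'_i$. Every $p(\cdot,\theta_i)$ has constant sign on $U_i$, so $\hat B_{\theta_i}>4\delta$ there. On the sphere of radius $\eta$ about $t_i$ we have $\hat B_{\theta_i}<3\delta$. Hence $U_i$ lies inside that sphere.

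By Sard's theorem, some $v\in\mathbb R^h$ is a regular value of all the maps $\nabla_t\ln|\Phi(\cdot,\theta_i)|$ on the sets $U_i$. The function $|\Phi(t,\theta_i)|e^{-v\cdot t}$ vanishes on $\partial U_i$, so it has a maximum point $t_i''\in U_i$. At that point $\Psi=\nabla_t\Phi-v\Phi$ vanishes and $\partial_t\Psi$ is nonsingular. Thus $(t_i'',\theta_i)$ lifts to the variety
$$Z=\{(t,\theta,r):\Psi=0,\ r\det\partial_t\Psi=1\}\subseteq\mathbb R^{h+s+1}.$$
By the implicit function theorem, $Z$ has dimension $s$. Its equations have degree $2^{O(\tau)}$.

The points $t_i''$ are more than $2\eta$ apart in $\ell_\infty$. So they have distinct sign vectors with respect to the hyperplanes of a grid of mesh $\eta$ on the unit cube, of which there are at most $2h/\eta$. Theorem 4 gives $I\le\eta^{-s}2^{O(\tau h)}$. For small $c_1$ it follows that
$$\mathrm{vol}(Y)\le I\,(8\eta)^h\le\eta^{h/2}2^{O(\tau h)}\le\eta^{h/4}.$$
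The set $Y$ is empty unless $A_0$ lies in a fixed cube of width $3N^2$. Integrating over $A_0$ shows that the isolated matrices have volume at most $(3N^2)^N\eta^{h/4}$, and the lemma follows. ∎

**Proof** (of Theorem 6(a))
Discard the matrices that are bad for some shape. Their volume is at most $N^{CN}W^{-cN}\le4^{-k}$. For any other $A$, a tree of depth $\tau$ has at most $2^\tau$ leaves, each with bias at most $5\delta$. It succeeds with probability at most $4^{-k}+2^\tau\cdot5\delta=6\cdot4^{-k}$. ∎

## 5 Separation by a random walk

We work in the cube $[-W,W]^n$. Let
$$\gamma=\frac{8\lambda}{\rho\sqrt k}\le\frac12,\qquad m=\Big\lfloor\frac{\ln W}{2\gamma}\Big\rfloor,\qquad\sigma_t=(1-\gamma)^t.$$
Then $\sigma_m\ge1/W$ and $m=\Theta(L\sqrt{n/\ell})$. Draw $A$ uniformly from $[0,1]^N$, and draw independent pairs $(g_t,w_t)$, $1\le t\le m$, as in Definition 2. Put $w_0=0$ and define the walk
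$$x_0=0,\qquad x_t=x_{t-1}+\sigma_tg_t.$$
Let $z^*=(x_m,Ax_m)$. The set $K$ is the cube of width $2W^{-7}$ whose center is $z^*$ rounded to multiples of $W^{-10}$. Say that $x$ is *near* $x_s$ if $\|x-x_s\|\le\rho\sigma_s\sqrt k/4$.

**Oracle.** Input: a point $z=(x,y)$. Halfspaces are written in the variable $z'=(x',y')$.

1. If $\|z\|_\infty>W$, return the first violated facet of $[-W,W]^n$.
2. If $|y_i-(Ax)_i|>W^{-5}$ for some $i$, take the first such $i$. Return whichever of the inequalities $\pm(y'_i-(Ax')_i)\le W^{-5}/2$ is violated by $z$.
3. Set $s=0$. For $j=1,\dots,m$ in turn, set $s=j$ if $x$ is near $x_s$ or if $|g_j\cdot(x-x_s)|>\lambda\|x-x_s\|$.
4. If $s<m$, return $a\cdot z'\le a\cdot z-W^{-2}$, where $a=(x-x_s-\sigma_sA^Tw_s,\ \sigma_sw_s)$.
5. If $s=m$, return the first violated facet of $K$, or confirm that $z\in K$.

Step 3 moves to a later point of the walk only when the query shows knowledge of the walk. Call the instance *good* if $\|g_t\|\le2\sqrt k$ and $\|w_t\|\le2W\sqrt d$ for all $t$. This fails with probability at most $2me^{-ck}<0.01$.

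**Lemma 9** *For a good instance, $K\subseteq[-W,W]^n$ and the procedure is a separation oracle for $K$.*

**Proof**
We have $\|x_t\|\le2m\sqrt k$, which gives the inclusion. Points of $K$ satisfy $\|y'-Ax'\|_\infty\le W^{-6}$, so step 2 is correct.

In step 4, $x$ is not near $x_s$, and $|g_j\cdot(x-x_s)|\le\lambda D$ for all $j>s$, where $D=\|x-x_s\|$. Since $\sum_{j>s}\sigma_j\le\sigma_s/\gamma$,
$$(x-x_s)\cdot(x-x_m)\ge D^2-\lambda D\sigma_s/\gamma\ge D^2/2\ge2W^{-2}.$$
Also $\|a\|_1\le W^2$ and
$$a\cdot(z-z^*)=(x-x_s)\cdot(x-x_m)+\sigma_sw_s\cdot(y-Ax).$$
The last term is at most $W^{-3}$ in absolute value. So every $z'\in K$ satisfies $a\cdot z'\le a\cdot z-\frac32W^{-2}$. ∎

We compare the true run with an *ideal run*, which keeps a counter $t$, initially $0$. The ideal oracle executes step 3 only for $j\le t$. If this ends with $s=t$ and $x$ near $x_t$, it increments $t$ and treats the same query again. Otherwise it answers as in step 4. The ideal run stops when $t=m$.

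Phase $t$, for $1\le t<m$, lasts while the counter equals $t$. Thus $M=m-1$. A run is good if its instance is good.

**Lemma 10** *With probability at least $1/2$, the ideal run is good and completes every phase.*

**Proof**
While the counter is $t$, the ideal run has not used any $g_j$ with $j>t$. Suppose it answers a query with index $s$. Then each $j>t$ satisfies $|g_j\cdot(x-x_s)|\le\lambda\|x-x_s\|$, except with probability $P^{-10}$. With probability at least $0.99$, this holds for all queries and all $j$.

The point $x$ is not near $x_s$. For $s=t$ this holds because the counter did not move, and for $s<t$ because step 3 did not move at $j=s+1$. So the true oracle also arrives at the index $s$. The two runs therefore agree, and no query lies in $K$, until the counter reaches $m$. A successful algorithm does query a point of $K$. ∎

**Proof** (of Theorem 1)
Suppose that $T\le cn^2M$ and $q\le cn/\ell$. Take a phase $t$ that satisfies (1), and fix the pairs $(g_j,w_j)$, $j<t$, so that (1) still holds. The state of the algorithm at the start of the phase, including its pending query, is now a function of $A$.

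Give each answer a *label*: the facet in step 1, the row and sign in step 2, or the index $s$ in step 4. There are at most $P^{C(q+1)}\le2^k$ sequences of at most $q$ labels. Fix a sequence such that, with probability at least $2^{-k}/4$, the run is good and the phase is cheap and has these labels.

For each $A$ we build a tree whose input is the masked sample $(u,w)=(g_t+A^Tw_t,\,w_t)$. It continues the algorithm from the start of the phase for at most $4T/M$ steps, and supplies the answers dictated by the labels. Values computed earlier, rows of $A$, and the data for indices $s<t$ enter as constants. For $s=t$ the normal is
$$(x-x_{t-1}-\sigma_tu,\ \sigma_tw).$$
So each answer takes $O(n)$ nodes.

When the labels run out, the tree takes the next query $(x,y)$ and outputs $\hat g=(x-x_{t-1})/\sigma_t$. On the event above, $x$ is near $x_t$, so $\hat g$ decodes. The depth is $O(T/M+n(q+1))$. By Theorem 6(a), the probability of decoding is at most $7\cdot4^{-k}<2^{-k}/4$, a contradiction. ∎

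### 5.1 A variant for Turing machines

**Proof** (of Theorem 3)
When it forms the inequalities of steps 2 and 4, let the oracle round $A$, $z$, $x_s+\sigma_sA^Tw_s$ and $\sigma_sw_s$ to multiples of $W^{-10}$. On $[-W,W]^n$ this changes each side by at most $W^{-7}$. Both $K$ and $z$ had margins of at least $W^{-5}/4$, so the oracle is still correct. Its answers now have $O(L)$ bits per coordinate.

Suppose that $T\le c'n^2LM$ and $q\le cn/\ell$. Fix the phase, the earlier pairs and the labels as before. The message consists of:

- the state of the machine at the start of the phase;
- the tape cells within distance $4T/M$ of its heads;
- the rounded pending query;
- the rounded row or earlier vector named by each label.

This is a function of $A$, and its length is $O(T/M+(q+1)nL)\le(N\log W)/20$. Together with $(u,w)$, it determines the simulation, and hence the last query of the phase up to rounding. So we decode with probability at least $2^{-k}/4$, contrary to Theorem 6(b). ∎

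## 6 Minimizing a convex function

The oracle of Section 5 is not the gradient of a convex function. We now build a function in which each random vector is protected by a wall. The wall needs openings along the random vectors, so its gradient depends on them and must be masked as well.

### 6.1 The function

Let
$$\kappa=\frac{2\lambda}{\sqrt k},\quad\Delta=\frac{64}\rho,\quad m=\lfloor(8\Delta\kappa)^{-1/2}\rfloor\ge2,\quad\beta=n^4,\quad E=\Big\lfloor\frac{\log W}{20\log n}\Big\rfloor.$$
Thus $m=\Theta((n/\ell)^{1/4})$. For $1\le t\le m$, put
$$\theta_t=\frac12-\frac t{4m},\qquad\Lambda_t=(m-t+1)\Delta\le\sqrt n.$$

Draw $A$ uniformly from $[0,1]^N$. There are $E$ *epochs*. Epoch $i$ has length scale $s_i=n^{-5(i-1)}$, value scale $H_i=n^{-15(i-1)}$, and a center $x_i$, where $x_1=0$. Both scales are at least $1/W$.

Within epoch $i$, write $\xi=\xi_i=(x-x_i)/s_i$. For $a\in\mathbb R^k$ and $w\in\mathbb R^d$, define the affine function
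$$[a,w](z)=a\cdot\xi-\frac{w\cdot(y-Ax)}{s_i}=\frac{(a+A^Tw,\,-w)\cdot\big(z-(x_i,Ax_i)\big)}{s_i}.\tag{4}$$
The second expression depends on $a$ only through $a+A^Tw$.

Each epoch has its own independent copy of the following data; we suppress the index $i$.

- There are pairs $(g_t,w_t)$, $1\le t\le m$, as in Definition 2. Let $v_t$ be the component of $g_t$ orthogonal to $g_1,\dots,g_{t-1}$, and let $e_t=v_t/\|v_t\|$.
- There is a Poisson process $\mathcal X$ of triples $(p,w,b)$ with $\|p\|\le1$, $\|w\|\le W^3$ and $b\ge-1$. Its intensity on this set is $dp\otimes\mathcal N(0,W^4I_d)\otimes\beta e^{-\beta b}\,db$, so it has finitely many points.

The next center is $x_{i+1}=x_i+s_i(e_1+\dots+e_m)$. Let
$$Y_t=\{p:\|p\|\le1,\ |e_j\cdot p|\le\kappa\text{ for }j\le t\},\qquad\omega_t(\xi)=\max_{p\in Y_t}p\cdot\xi.$$
The *wall* is a masked approximation of $\omega_t$:
$$h_t(z)=\max\big(\{-1\}\cup\{[p,w](z)+b:\ (p,w,b)\in\mathcal X,\ p\in Y_t\}\big).$$
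The function of the epoch is the maximum of a *guard* and $m$ *levels*:
$$F_i(z)=\max\Big\{4n^2(\|\xi\|_\infty-n),\ \max_{t\le m}\Big(\theta_t-\frac{[v_t,w_t](z)}{\sqrt k}+\Lambda_th_m(z)\Big)\Big\}.$$
Finally,
$$f(z)=\max\Big\{W^{10}(\|z\|_\infty-n^2),\ W^8\|y-Ax\|_\infty,\ \max_{i\le E}H_iF_i(z)\Big\}.$$

This is a maximum of finitely many affine pieces. We call the pieces that come from the first two terms or from guards *simple*. Every other piece is given by an epoch, a level and a piece of the wall. The oracle returns the value and gradient of a maximal piece, breaking ties in a fixed order.

Call the instance *good* if all points of all the processes have $b\le n^{-2}$, and all pairs satisfy
$$\|g_t\|\le2\sqrt k,\quad\|g_t-v_t\|\le\tfrac\rho8\sqrt k,\quad\big|\|v_t\|-\sqrt k\big|\le\tfrac\rho8\sqrt k,\quad\|w_t\|\le2W\sqrt d.$$
Each condition fails with probability at most $e^{-cn}$, so the instance is good with probability at least $0.99$. For the rest of this subsection, assume that it is.

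At $z^*=(x_{E+1},Ax_{E+1})$, every $\xi_i$ is within $n^{-4}$ of $e_1+\dots+e_m$. There we have $[v_t,w_t]/\sqrt k\ge0.9$ and $\Lambda_th_m\le m^2\Delta\kappa+o(1)\le1/7$. So every $F_i(z^*)$ is negative, and $\min f=f(z^*)=0$. Also $\|z^*\|_\infty\le n^2$, and $f$ is $W^{10}$-Lipschitz. After rescaling, accuracy $2^{-L}$ requires a point with $f(z)<H_E/8$.

Say that $z$ is *inside* epoch $i$ if
$$\|z\|_\infty\le2n^2,\qquad\|y-Ax\|_\infty\le W^{-6},\qquad\|\xi_i\|_\infty\le2n.$$
If one of the first two conditions fails, then one of the first two terms of $f$ exceeds $1$ and every $H_jF_j(z)$. If both hold, every mask term in (4) is at most $1/W$ in absolute value. The levels of epoch $i$ are then at most $1+n^2\|\xi_i\|_\infty$. Moreover, for $j>i$,
$$H_jF_j(z)\le4n^2H_j(\|\xi_j\|_\infty+1)\le n^{-7}H_i(\|\xi_i\|_\infty+n).$$
Comparing these bounds with the guard of epoch $i$ gives two facts.

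**(A)** If $z$ is not inside epoch $i$, then some simple piece, not from a later epoch, exceeds $H_i/8$, the level pieces of epoch $i$, and all pieces of later epochs.

**(B)** If $z$ is inside epoch $i$, then all pieces of later epochs are below $H_i/8$.

### 6.2 The ideal run

The ideal run keeps a counter $(i,t)$, which starts at $(1,1)$ and advances lexicographically. Each of its $M=Em$ values is a phase. Let $f^{i,t}$ be obtained from $f$ by deleting the epochs after $i$, deleting the levels after $t$ in epoch $i$, and using $h_t$ in place of $h_m$ in epoch $i$. Fact (A) also holds for $f^{i,t}$.

Suppose the query $z$ is inside epoch $i$ and
$$f^{i,t}(z)<H_i\Big(\theta_t-\frac1{8m}+\big(\Lambda_t-\tfrac\Delta2\big)h_t(z)\Big).\tag{5}$$
Then the counter advances and the query is treated again. In all other cases the ideal oracle answers according to $f^{i,t}$.

By (A), a wall needs to be evaluated only at points inside its epoch. We evaluate it by scanning the triples with $p\in Y_t$ in decreasing order of their *value* $\eta=[p,w](z)+b$, until we meet a point of $\mathcal X$. (For earlier epochs, $t=m$.) Since a Poisson process is memoryless, the points in the region not yet scanned always form a Poisson process with the original intensity. The intensity newly scanned in one evaluation has expectation at most $1$. There are at most $P^4$ evaluations.

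For an evaluation at $z$, define $\eta_0$ by
$$e^{-\beta\eta_0}\int_{Y_t}e^{\beta p\cdot\xi}\,dp=4P^5.$$
The *window* of $z$ is the set of triples with $p\in Y_t$ and $\eta_0\le\eta\le n^2$.

Call the run *good* if three conditions hold:

- the instance is good;
- the total intensity scanned is less than $P^5$;
- in every evaluation of the current wall, the maximizing point $(p,w,b)$ and the query satisfy $|v_j\cdot p|\le\lambda$ and $|v_j\cdot\xi|\le\lambda\|\xi\|$ for all $j>t$.

The second condition fails with probability at most $1/P$. In the third, $p$ and $\xi$ are determined before $g_j$ is used, so each inequality fails with probability at most $P^{-10}$.

**Lemma 11** *With probability at least $1/2$, the ideal run is good and completes every phase. In a good run, every maximizing point lies in its window. In a good run, the query that ends phase $(i,t)$ also satisfies $\|\hat g-g_t\|\le\rho\sqrt k/2$, where $\hat g=\sqrt k\,\Pi\xi/\|\Pi\xi\|$ and $\Pi$ projects onto the orthogonal complement of $e_1,\dots,e_{t-1}$.*

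**Proof**
The convex set $Y_t$ contains the ball of radius $\kappa$. Shrink $Y_t$ by the factor $n^{-6}$ towards a point that attains $\omega_t(\xi)$. Integrating over the shrunken set gives
$$\ln\int_{Y_t}e^{\beta p\cdot\xi}\,dp\ge\beta\omega_t(\xi)-O(n\log n).$$
Hence $\eta_0\ge\omega_t(\xi)-n^{-2}$, and the constraint $b\ge-1$ is automatic when $\eta\ge\eta_0$.

In the coordinates $(p,w,\eta)$, the intensity is within a factor $e^{\pm\beta/W}$ of
$$e^{\beta p\cdot\xi}\,dp\otimes\mathcal N(0,W^4I)\otimes\beta e^{-\beta\eta}\,d\eta.\tag{6}$$
So the triples with $p\in Y_t$ and $\eta\ge\eta_0$ have intensity at least $P^5$, and a good run cannot scan them all. Since $b\le n^{-2}$, the maximizer lies in the window, and
$$|h_t(z)-\omega_t(\xi)|\le2n^{-2}.\tag{7}$$

Consider a query answered while the counter is $(i,t)$. If it is not inside epoch $i$, then (A) shows that the true oracle gives the same answer and that $f(z)\ge H_i/8$.

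Suppose it is inside. The maximizer of the wall satisfies $|e_j\cdot p|\le\kappa$ for all $j$, so $h_m(z)=h_t(z)$, with the same maximizer. Level $j>t$ is at most
$$\theta_t-\frac1{4m}+\frac\kappa2\|\xi\|+\frac1W+\Lambda_jh_t(z).$$
We have $\omega_t(\xi)\ge\kappa\|\xi\|$ and $\Lambda_j\le\Lambda_t-\Delta$. By (7), level $j$ is therefore less than the bracket in (5), and that bracket is at least $1/8$. Since (5) failed, these bounds and (B) show that the deleted pieces lie strictly below $f^{i,t}(z)$. Again the answers agree and $f(z)\ge H_i/8$.

Thus in a good run the algorithm cannot succeed before the counter has passed $(E,m)$. This proves the first assertion.

Now suppose that (5) holds. Compare it with level $t$ of $f^{i,t}$ and use (7):
$$\frac{v_t\cdot\xi}{\sqrt k}>\frac1{8m}-\frac1W+\frac\Delta2h_t(z)>\frac\Delta2\omega_t(\xi).$$
Write $\Pi\xi=\sigma e_t+\xi'$ with $\xi'\perp e_t$. Then $\omega_t(\xi)\ge\|\xi'\|$, so $\sigma>0$ and $\|\xi'\|\le\rho\sigma/16$. Hence $\|\hat g-\sqrt k\,e_t\|\le\rho\sqrt k/16$. For a good instance, $\|\sqrt k\,e_t-g_t\|\le\rho\sqrt k/4$. ∎

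### 6.3 Simulating a phase

The distribution of a maximizing point depends on $g_t$. The next lemma shows that, at the price of a polynomial factor, the dependence is only through a shift along $(v_t,w_t)$.

Let $z$ be inside the current epoch, and let $\tilde\xi$ be $\xi$ rounded to multiples of $n^{-5}$.

**Sampler.**

1. Choose an integer $\mu\in[1,n^7]$, a multiple $\alpha$ of $n^{-5}$ in $[-n^6,n^6]$, and a real $\eta\in[-1,n^2]$, all uniformly.
2. Draw $p'$ with density proportional to $\exp(\beta p'\cdot\tilde\xi-\mu\|p'\|^2)$ on $\{p':|e_j\cdot p'|\le\kappa\text{ for }j<t\}$.
3. Draw $w'$ from $\mathcal N(0,(1+1/d)W^4I)$.
4. Output $(p,w,\eta)=(p'+\alpha v_t,\ w'+\alpha w_t,\ \eta)$.

For an earlier epoch, the sampler uses all $m$ constraints in step 2 and takes $\alpha=0$.

**Lemma 12** *If $(g_t,w_t)$ satisfies the conditions for a good instance, then the intensity on the window of $z$ is at most $P^C$ times the law of the sampler's output.*

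**Proof**
Let $\pi$ be the probability density on $Y_t$ proportional to $e^{\beta p\cdot\tilde\xi}$. We have $\beta\|\xi-\tilde\xi\|\le1$. By (6) and the definition of $\eta_0$, the intensity on the window is at most
$$C\beta P^5\cdot\pi\otimes\mathcal N(0,W^4I)\otimes d\eta,\qquad-1\le\eta\le n^2.$$

We first remove the constraint $\|p\|\le1$. Let $\Sigma=\{p:|e_j\cdot p|\le\kappa\text{ for }j\le t\}$ and
$$G(r)=\int_{p\in\Sigma,\ \|p\|^2\le r}e^{\beta p\cdot\tilde\xi}\,dp.$$
The function $G$ is increasing, and it is logconcave by Prékopa's theorem. The map $p\mapsto p/2$ shows that $G(1/4)\ge2^{-k}e^{-\beta\|\tilde\xi\|}G(1)$. So $G(r)\le G(1)e^{\mu_0(r-1)}$ for all $r$, with some $\mu_0\in[0,n^6]$. For $\mu=\lceil\mu_0\rceil+1$,
$$\int_\Sigma e^{\beta p\cdot\tilde\xi+\mu(1-\|p\|^2)}\,dp=\int_0^\infty\mu e^{\mu(1-r)}G(r)\,dr\le e^2\mu\,G(1).$$
Hence $\pi\le e^2\mu\,\pi_\mu$, where $\pi_\mu$ is the probability density on $\Sigma$ proportional to $\exp(\beta p\cdot\tilde\xi-\mu\|p\|^2)$. For an earlier epoch, this is already the law of $p'$ given $\mu$.

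For the current epoch, use an orthonormal basis that contains $e_1,\dots,e_t$. Both $\pi_\mu$ and the law of $p'$ are product measures in this basis, and they differ only in the $e_t$ coordinate.

- Under $\pi_\mu$, that coordinate lies in $[-\kappa,\kappa]$, and the logarithm of its density is $n^7$-Lipschitz. So its density is at most $n^8$.
- Under the law of $p'$, it is Gaussian, with variance $1/(2\mu)$ and mean at most $n^6$ in absolute value.

The shifts $\alpha\|v_t\|$ cover the required range in steps of at most $n^{-4}$. So at each point of $[-\kappa,\kappa]$, some $\alpha$ makes the shifted Gaussian density at least $1/2$.

Finally, $d\|\alpha w_t\|^2\le W^4$ for every $\alpha$. So the density of $\mathcal N(0,W^4I)$ is at most $e$ times that of $\mathcal N(\alpha w_t,(1+1/d)W^4I)$. The lemma follows, because there are only polynomially many pairs $(\mu,\alpha)$ and the range of $\eta$ has polynomial length. ∎

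**Proof** (of Theorem 2)
Suppose that $T\le cn^2M$ and $q\le cn/\ell$, and take a phase $(i,t)$ that satisfies (1). Condition on $A$ and on everything the ideal run has seen before this phase. The pair $(g_t,w_t)$ still has its original distribution. Independently of it, the points not yet found form Poisson processes with at most the original intensities.

A point of a wall that occurs in an answer is *old* if it was found before the phase or occurred in an earlier answer of the phase. Otherwise it is *new*. The label of an answer names its simple piece, or else gives its epoch and level together with either the serial number of an old point or the word "new". There are at most $P^{C(q+1)}$ label sequences. Fix one.

Given $(g_t,w_t)$ and a list of triples to serve as the new points, we can replay the phase, giving the answers that the labels dictate. Suppose the run is good and the phase is cheap and has these labels. By Lemma 11, the true list of new points then has two properties:

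- each point lies in the window of the query at which it first occurs;
- the replay ends within $4T/M$ steps, at a query whose $\hat g$ decodes.

By Mecke's formula, the probability that such a list exists is at most the measure of the set of such lists under the product of the intensities. We integrate one point at a time and apply Lemma 12. This bounds the measure by $P^{Cq}$ times the probability that the replay decodes when its new points are drawn by the sampler.

It remains to implement this last replay by a shallow tree with input $(u,w_t)$, where $u=g_t+A^Tw_t$. With $O(mn)$ nodes, the tree first computes
$$\bar u=v_t+A^Tw_t=u-\sum_{j<t}\big(e_j\cdot u-(Ae_j)\cdot w_t\big)e_j.$$
By (4), it can then evaluate $[v_t,w_t]$ and its gradient with $O(n)$ nodes. Simple pieces, earlier levels, and points found before the phase enter as constants.

For a new point, the tree finds $\tilde\xi$ by binary search with $O(n\log n)$ nodes, giving up if $\|\xi\|_\infty>2n$. Steps 1–3 of the sampler do not involve $(g_t,w_t)$. Once their random seeds are fixed, $\alpha$, $\eta$, $w'$ and $p'+A^Tw'$ are therefore constants at the node reached. The new piece of the wall has value $\eta$ at the query. Its gradient, up to the scale of its epoch, is
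$$(p'+A^Tw',\,-w')+\alpha\,(\bar u,\,-w_t).$$
At the end, $\hat g$ takes $O(mn)$ nodes.

The depth is $O(T/M+(q+1)n\log n+mn)$, so Theorem 6(a) applies. Averaging over the conditioning and the seeds, and summing over label sequences, we get
$$\frac14\le P^{C(q+1)}\cdot7\cdot4^{-k}.$$
This is false when $q\le cn/\ell$. Since $M=Em\ge c\,n^{1/4}L/\ell^{5/4}$, the theorem follows. ∎

## 7 Extensions

The exponents remain undetermined. For randomized real algorithms with fixed oracles, our bounds leave the ranges $[5/2,3]$ for feasibility and $[9/4,3]$ for minimization. Our two exponents differ for a specific reason. In Section 6 the slopes $\Lambda_t$ accumulate over the levels, so an epoch holds about $n^{1/4}$ vectors, whereas the walk of Section 5 takes about $n^{1/2}$ steps per bit.

Some lower bound on $L$ is necessary in Theorem 1. A tree can read each answer to $O(L)$ bits and look up its next query, at a total cost of $O(n^2L^2)$ [Obozov and Gasnikov 2026]. So the theorem fails when $L$ is much smaller than $\sqrt n$. We used the assumption $L\ge n^2$ only in Section 4.2, and it would be interesting to weaken it.
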